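\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hp}{\hat{\varphi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the verification theorem for open-loop equilibriums in time-inconsistent stochastic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
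\maketitle

\begin{abstract}
This paper gives a short proof of Alia's verification theorem for time-inconsistent control of jump diffusions with deterministic Lipschitz coefficients, a finite L\'evy measure and costs of quadratic growth. The theorem says that a continuous admissible strategy of linear growth is an open-loop equilibrium, provided that two associated systems of integro-partial differential equations (IPDEs, for short) have classical solutions with suitable growth bounds and that the strategy minimizes the resulting Hamiltonian. One application of It\^o's formula expresses the effect of any change of control through the residual of the IPDEs, and for a spike variation this residual vanishes off the spike. No backward equation, flow property or Markov property is needed. A separate stopping argument shows that the bounds on the derivatives of the solutions may be dropped, as long as the solutions themselves grow at most quadratically.
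\end{abstract}

\textbf{Key words}: Time-inconsistency, open-loop equilibrium, verification theorem, jump diffusion, integro-partial differential equations.

\section{Introduction}

Dynamic programming applies when a plan that is optimal today is still optimal tomorrow. This property can fail under non-exponential discounting. It can also fail when the cost depends nonlinearly on a conditional expectation, as in mean-variance portfolio selection. Since Strotz \cite{Strotz}, a standard response has been to regard the controllers at different dates as the players of a game and to look for an equilibrium.

In continuous time, Ekeland and Lazrak \cite{EL} made this idea precise by means of deviations on short intervals. For closed-loop equilibriums, Bj\"ork et al.\ \cite{BKM} proved a verification theorem based on an extended Hamilton--Jacobi--Bellman system, and Lindensj\"o \cite{Lin} proved a converse under regularity assumptions; see also Yong \cite{Yong} and He and Jiang \cite{HJ}. Hu et al.\ \cite{HJZ} introduced open-loop equilibriums, for which the control \emph{process} used after a deviation is left unchanged. These are usually studied through forward-backward stochastic differential equations (FBSDEs, for short) or their Volterra analogues; see e.g.\ Hamaguchi \cite{Ham}. Alia treated them first by backward stochastic partial differential equations \cite{AliaB}, and then by deterministic IPDEs in a doubled state variable $(x,z)$ \cite{Alia}.

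The main result of \cite{Alia} is its verification theorem, Theorem 4.3. The original proof, which is the only one known to us, first represents the solutions of the IPDEs by FBSDEs with jumps. It restarts the state equations from random data at the end of the spike, and applies It\^o's formula on the spike. It then differentiates the nonlinear part of the cost along a curve of conditional expectations and dominates the result by fourth moments.

In this paper, we prove the same theorem directly and with no additional assumption. The argument has three steps.
\begin{enumerate}
\item We collect the IPDEs into one vector equation and consider its residual $R(s,x,z,u)$ when an arbitrary control value $u$ drives the variable $x$. The IPDEs say that $R=0$ at the candidate value $u=\hp(s,z)$, \emph{whatever $x$ is}.
\item We apply It\^o's formula once, over the whole horizon, to the pair formed by the perturbed and the unperturbed states. By the first step, only the spike contributes, although the two states may remain apart afterwards.
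\item We let the spike shrink \emph{before} applying the nonlinear part of the cost. That part is then differentiated at a single point and requires no estimate.
\end{enumerate}

The doubled variable, the IPDEs, the Hamiltonian and the comparison with a constant control on the spike are taken from \cite{Alia}. The identity in the second step is a vector form of the classical verification computation, known in reinforcement learning as the performance-difference formula; see Kakade and Langford \cite{KL} for discrete time, Zhao et al.\ \cite{ZTY} for diffusions and Guo et al.\ \cite{GHYZ} for jump diffusions. A random-field version for optimal control, based on the It\^o--Wentzell formula, is \cite[Theorem 4.1]{RF}. The one-point expansion in the third step is familiar from the closed-loop theory; see \cite[Proposition 3.6]{Lin}, where it is combined with the Markov property at the end of the spike. Our contribution is to show that these two devices suffice for the open-loop theorem, and to weaken its growth hypothesis.

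Section \ref{s2} fixes notation and recalls It\^o's formula, and Section \ref{s3} states the problem. The whole proof is in Section \ref{s4}. The next two sections are complements: Section \ref{s5} removes the bounds on the derivatives, and Section \ref{s6} revisits the mean-variance example of \cite{Alia}.

\section{Preliminaries}\label{s2}

\subsection{Notations}

Let $T>0$. The space $(\Omega,\cF,(\cF_t)_{t\in[0,T]},\mathbb{P})$ carries a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure $N$ on $[0,T]\times E$, where $E\subseteq\R\setminus\{0\}$. The filtration is the usual augmentation of the one they generate. The intensity of $N$ is $\vartheta(de)ds$ with $\vartheta(E)<\infty$, and $\tilde N$ is the compensated measure.

We write $\E_t=\E[\,\cdot\,|\cF_t]$, $\chi_A$ for the indicator of $A$, and $X_-$ for the left limits of $X$. A function of time and space is of class $\mathcal{C}^{1,2}$ if it is continuous together with its time derivative and all its space derivatives of order at most two. Operators act on vector functions componentwise. The constant $C$ may change from line to line.

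\subsection{It\^o's formula with jumps}

We use It\^o's formula in the following form; see e.g.\ \cite[Theorem 1.16]{OS}.

\begin{lemma}\label{ito}
Let $Y$ be a vector process on $[t,T]$ with
\begin{equation}\label{Y}
dY(s)=b(s)ds+a(s)dW(s)+\int_E j(s,e)\tilde N(ds,de),
\end{equation}
where $b,a$ are progressively measurable, $j$ is predictable, and $\int_t^T(|b|+|a|^2+\int_E|j|^2d\vartheta)ds<\infty$ a.s. If $h\in\mathcal{C}^{1,2}$ and $|h(s,y)|\le C(1+|y|^2)$, then $h(s,Y(s))-h(t,Y(t))$ is the sum of a local martingale starting from zero and the time integral over $[t,s]$ of
\[
h_s+\langle h_y,b\rangle+\tfrac12\tr[aa^\top h_{yy}]+\int_E\{h(\cdot,Y+j)-h-\langle h_y,j\rangle\}\,\vartheta(de),
\]
where $h$ and its derivatives are evaluated along $Y$.
\end{lemma}

The growth bound makes the jump integrand $\vartheta(de)ds$-integrable a.s., so that it can be compensated. Recall also that a local martingale whose absolute value has an integrable supremum is a martingale, by dominated convergence along a localizing sequence.

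\section{Formulation of the problem}\label{s3}

Let $U\subseteq\R^l$. The set $\cU[t,T]$ of admissible controls consists of the predictable $U$-valued processes on $[t,T]$ with $\E\int_t^T|u(s)|^4ds<\infty$. Given such a control and $\xi\in\mathbb{L}^4(\cF_t;\R^n)$, the state $X=X^u$ solves
\begin{equation}\label{sde}
\left\{
\begin{aligned}
dX(s)&=\mu(s,X(s),u(s))ds+\sigma(s,X(s),u(s))dW(s)\\
&\quad+\int_E c(s,X_-(s),u(s),e)\tilde N(ds,de),\\
X(t)&=\xi .
\end{aligned}\right.
\end{equation}
The cost is
\begin{equation}\label{cost}
\J(t,\xi;u)=\E_t\Big[\int_t^T f(t,s,X(s),u(s))ds+F(t,X(T))\Big]+G\big(t,\xi,\E_t[\Psi(X(T))]\big).
\end{equation}
All coefficients are deterministic and measurable, $f,F,G$ are real-valued, and $\Psi$ is $\R^m$-valued. We work under the following assumptions.

\begin{enumerate}
\item[\textbf{(H1)}] $\mu,\sigma,c$ are continuous, Lipschitz in $x$ uniformly in the other variables, and
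\[
|\mu(s,x,u)|+|\sigma(s,x,u)|+\|c(s,x,u,\cdot)\|_{\mathbb{L}^4(\vartheta)}\le C(1+|x|+|u|).
\]
\item[\textbf{(H2)}] $f,F,\Psi$ are continuous, $G(t,y,\bar x)$ is differentiable in $\bar x$, and
\[
|f(t,s,x,u)|\le C(1+|x|^2+|u|^2),\qquad |F(t,x)|+|\Psi(x)|^2\le C(1+|x|^2).
\]
\end{enumerate}

These are implied by (H1)--(H2) of \cite{Alia}. That paper asks in addition for the bound on $c$ in every $\mathbb{L}^q(\vartheta)$, $q\ge2$, for continuity of $G_{\bar x}$ in $\bar x$, and for growth bounds on $G$ and $G_{\bar x}$. By the standard theory of Lipschitz SDEs (see e.g.\ \cite{Kun}), under (H1) equation \eqref{sde} has a pathwise unique solution, which is c\`adl\`ag and satisfies $\E\sup_s|X(s)|^4<\infty$.

\begin{definition}[Admissible Strategy]
A map $\hp:[0,T]\times\R^n\to U$ is an admissible strategy if, from every deterministic initial pair, equation \eqref{sde} with $u(s)=\hp(s,X_-(s))$ has a unique strong solution with $\E\sup_s|X(s)|^4<\infty$, and this control $u$ is admissible.
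\end{definition}

Fix an admissible strategy $\hp$ and $x_0\in\R^n$. Let $Z$ be the state generated by $\hp$ from $(0,x_0)$, and put $\hat u(s)=\hp(s,Z_-(s))$. For $t<T$, $v\in\mathbb{L}^4(\cF_t;U)$ and $0<\eps<T-t$, the spike variation is
\[
u^\eps=v\,\chi_{[t,t+\eps]}+\hat u\,\chi_{(t+\eps,T]}\in\cU[t,T].
\]

\begin{definition}[Open-Loop Equilibrium Strategy]
We call $\hp$ an open-loop equilibrium strategy if, for all such $t$ and $v$,
\[
\liminf_{\eps\downarrow0}\frac{\J(t,Z(t);u^\eps)-\J(t,Z(t);\hat u)}{\eps}\ge0\quad\text{a.s.}
\]
\end{definition}

Each cost is defined only up to a null set that depends on $\eps$. We therefore take limits almost surely along an arbitrary sequence $\eps\downarrow0$. Remark \ref{versions} gives versions for which $\eps$ may tend to zero through all real values.

Finally, we recall the function class of \cite{Alia}. From now on, $\mu,\sigma,c$ without arguments are evaluated at $(s,x,u)$, and $\hat\mu,\hat\sigma,\hat c$ denote the same coefficients evaluated at $(s,z,\hp(s,z))$. The variable $e$ is suppressed.

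\begin{definition}\label{class}
A function $h(s,x,z)$ of class $\mathcal{C}^{1,2}$ belongs to $\mathcal{C}_2^{1,2,2}$ if, on its domain and for all $u\in U$,
\begin{multline*}
|h|+|h_x|\Big(|\mu|+|\sigma|+\int_E|c|\,\vartheta(de)\Big)+|h_z||\hat\sigma|+|h_{xx}||\sigma|^2+|h_{xz}||\sigma||\hat\sigma|\\
\le C(1+|x|^2+|z|^2+|u|^2+|\hp(s,z)|^2).
\end{multline*}
\end{definition}

\section{PDEs and Verification Theorem}\label{s4}

For $h(s,x,z)$ of class $\mathcal{C}^{1,2}$ and of quadratic growth, set
\begin{align*}
\cK^uh&=\langle h_x,\mu\rangle+\tfrac12\tr[\sigma\sigma^\top h_{xx}]+\tr[\sigma^\top h_{xz}\hat\sigma]
+\int_E\{h(s,x+c,z+\hat c)-\langle h_x,c\rangle\}\vartheta(de),\\
\cA^uh&=\cK^uh+h_s+\langle h_z,\hat\mu\rangle+\tfrac12\tr[\hat\sigma\hat\sigma^\top h_{zz}]-\int_E\{h+\langle h_z,\hat c\rangle\}\vartheta(de).
\end{align*}
Thus $\cA^uh$ is the drift in Lemma \ref{ito} for the pair $Y=(X^u,Z)$, and $\cA^u-\cK^u$ does not depend on $u$. The two systems of IPDEs of \cite{Alia} read
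\begin{equation}\label{ipde}
\left\{
\begin{aligned}
&\cA^{\hp(s,z)}\theta^t(s,x,z)+f(t,s,x,\hp(s,z))=0, &&\theta^t(T,x,z)=F(t,x),\\
&\cA^{\hp(s,z)}g(s,x,z)=0, &&g(T,x,z)=\Psi(x).
\end{aligned}\right.
\end{equation}
Here $x,z\in\R^n$, with $s\in[t,T]$ in the first line and $s\in[0,T]$ in the second. The Hamiltonian, written $\cH(t,z,t,z,z,u)$ in \cite{Alia}, is
\begin{equation}\label{ham}
\cH(t,z,u)=\cK^u\theta^t(t,z,z)+f(t,t,z,u)+\big\langle G_{\bar x}(t,z,g(t,z,z)),\cK^ug(t,z,z)\big\rangle .
\end{equation}
The verification theorem has three hypotheses.
\begin{enumerate}
\item[\textbf{(i)}] $\hp$ is continuous and $|\hp(s,z)|\le C(1+|z|)$.
\item[\textbf{(ii)}] For each $t\in[0,T]$, \eqref{ipde} has classical solutions $\theta^t$, $g$ whose components belong to $\mathcal{C}_2^{1,2,2}$.
\item[\textbf{(iii)}] $\cH(t,z,u)\ge\cH(t,z,\hp(t,z))$ for all $(t,z,u)\in[0,T]\times\R^n\times U$.
\end{enumerate}

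Fix $t$, put $\xi=Z(t)$, and start every $X^u$ from $(t,\xi)$. Define the $\R^{1+m}$-valued quantities
\begin{gather*}
V=(\theta^t,g),\qquad \ell(s,x,u)=(f(t,s,x,u),0),\qquad \Phi(x)=(F(t,x),\Psi(x)),\\
I(u)=\E_t\Big[\int_t^T\ell(s,X^u(s),u(s))ds+\Phi(X^u(T))\Big],
\end{gather*}
and the \emph{residual}
\[
R(s,x,z,u)=\cA^uV(s,x,z)+\ell(s,x,u).
\]
Then \eqref{ipde} says that $V(T,x,z)=\Phi(x)$ and
\begin{equation}\label{zero}
R(s,x,z,\hp(s,z))=0\quad\text{for all }(s,x,z).
\end{equation}
Subtracting \eqref{zero} from the definition of $R$ cancels the terms without $u$:
\begin{equation}\label{diff}
R(s,x,z,u)=(\cK^u-\cK^{\hp(s,z)})V(s,x,z)+\ell(s,x,u)-\ell(s,x,\hp(s,z)).
\end{equation}

\begin{proposition}\label{prop}
Let \textbf{(H1)--(H2)}, \textbf{(i)} and \textbf{(ii)} hold. Then $R$ is continuous,
\begin{equation}\label{growth}
|V|\le C(1+|x|^2+|z|^2),\qquad |R|\le C(1+|x|^2+|z|^2+|u|^2),
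\end{equation}
and for every $u\in\cU[t,T]$,
\begin{equation}\label{key}
I(u)=V(t,\xi,\xi)+\E_t\int_t^TR(s,X^u(s),Z(s),u(s))\,ds.
\end{equation}
\end{proposition}

\begin{proof}
The bound on $V$ follows from (i) and Definition \ref{class} with any fixed $u$. The same definition bounds every term of $\cK^uV$ except $\int_EV(s,x+c,z+\hat c)\vartheta(de)$, which is controlled by the bound on $V$ and (H1). With (H2) and (i), formula \eqref{diff} now gives the bound on $R$.

For continuity, only the $\vartheta$-integrals in \eqref{diff} need comment. Their integrands are continuous in $(s,x,z,u)$. On bounded sets of these variables they grow at most quadratically in the jump sizes, so they are bounded in $\mathbb{L}^2(\vartheta)$ by (H1). Since $\vartheta$ is finite, Vitali's theorem applies.

Since $\cA^uV=R-\ell$, Lemma \ref{ito} shows that
\[
M(s)=V(s,X^u(s),Z(s))-V(t,\xi,\xi)+\int_t^s(\ell-R)\,dr
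\]
is a local martingale, where $\ell$ and $R$ are evaluated along $(X^u,Z,u)$. By \eqref{growth} and (H2),
\[
\sup_s|M(s)|\le C\Big(1+\sup_s|X^u(s)|^2+\sup_s|Z(s)|^2+\int_t^T|u(s)|^2ds\Big),
\]
which is integrable. Hence $\E_t[M(T)]=0$, and this is \eqref{key}.
\end{proof}

\subsection{Verification Theorem}

\begin{theorem}[{Alia \cite[Theorem 4.3]{Alia}}]\label{main}
Let \textbf{(H1)--(H2)} hold, and let $\hp$ be an admissible strategy satisfying \textbf{(i)--(iii)}. Then, for every $x_0$, $\hp$ is an open-loop equilibrium strategy, and for each $t\in[0,T]$, a.s.,
\begin{equation}\label{value}
\J(t,Z(t);\hat u)=\theta^t(t,Z(t),Z(t))+G\big(t,Z(t),g(t,Z(t),Z(t))\big).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{cost}, $\J(t,\xi;u)=\Gamma(I(u))$, where $\Gamma(w,\bar x)=w+G(t,\xi,\bar x)$.

Outside the countably many jump times of $Z$ we have $\hat u(s)=\hp(s,Z(s))$. By \eqref{zero}, the integrand in \eqref{key} therefore vanishes at almost every time at which $u(s)=\hat u(s)$, whatever the value of $X^u(s)$. Taking $u=\hat u$ gives $I(\hat u)=V(t,\xi,\xi)$, which proves \eqref{value}.

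Now take $u=u^\eps$. On $[t,t+\eps]$ its state coincides with the state $X^v$ of the constant control $v$, so
\begin{equation}\label{spike}
I(u^\eps)-I(\hat u)=\E_t\int_t^{t+\eps}\Lambda(s)\,ds,\qquad \Lambda(s):=R(s,X^v(s),Z(s),v).
\end{equation}
By Proposition \ref{prop}, $\Lambda$ is right-continuous and $\sup_s|\Lambda(s)|$ is integrable. Conditional dominated convergence gives
\begin{equation}\label{deriv}
\lim_{\eps\downarrow0}\frac{I(u^\eps)-I(\hat u)}{\eps}=\Lambda(t)=R(t,\xi,\xi,v)\quad\text{a.s.}
\end{equation}
For each $\omega$, the function $\Gamma$ is differentiable at $V(t,\xi,\xi)$, with gradient $p=\big(1,G_{\bar x}(t,\xi,g(t,\xi,\xi))\big)$. Hence, a.s.,
\begin{equation}\label{limit}
\lim_{\eps\downarrow0}\frac{\J(t,\xi;u^\eps)-\J(t,\xi;\hat u)}{\eps}
=\langle p,R(t,\xi,\xi,v)\rangle=\cH(t,\xi,v)-\cH(t,\xi,\hp(t,\xi)),
\end{equation}
where the second equality follows from \eqref{ham} and \eqref{diff}. The right-hand side is nonnegative by (iii).
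\end{proof}

\begin{remark}\label{versions}
Fix nonnegative versions of
\[
\delta_k=\E_t\Big[\sup_{t\le s\le (t+1/k)\wedge T}|\Lambda(s)-\Lambda(t)|\Big],\qquad k\ge1,
\]
so that $\delta_k\to0$ a.s. For $1/(k+1)<\eps\le1/k$, \eqref{spike} gives $|I(u^\eps)-I(\hat u)-\eps\Lambda(t)|\le\eps\delta_k$ a.s. Redefine $I(u^\eps)$ as $I(\hat u)+\eps\Lambda(t)$ on the exceptional null set. For these versions, \eqref{deriv} and \eqref{limit} hold outside one null set as $\eps\downarrow0$ through all real values.
\end{remark}

\begin{remark}
The proof treats $\hat u$ as one given process and never solves the feedback equation again from a later time. This is convenient because $\hp$ is only continuous, so that the feedback equation need not have Lipschitz coefficients.
\end{remark}

\section{Removing the bounds on the derivatives}\label{s5}

One of the questions raised in \cite[Section 7]{Alia} is whether (i) and (ii) can be weakened. Above, the bounds on the derivatives in (ii) served only to dominate $R$. At the price of a stopping argument, we can replace (ii) by the following condition.
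\begin{enumerate}
\item[\textbf{(ii*)}] For each $t\in[0,T]$, \eqref{ipde} has solutions of class $\mathcal{C}^{1,2}$ with $|\theta^t|+|g|\le C(1+|x|^2+|z|^2)$, where $C$ may depend on $t$.
\end{enumerate}
We need Kunita's inequality \cite{Kun}. Since $\vartheta$ is finite, it gives, for a process of the form \eqref{Y},
\begin{equation}\label{kunita}
\E_t\Big[\sup_{t\le s\le t+\eps}|Y(s)-Y(t)|^4\Big]\le C\,\E_t\int_t^{t+\eps}\Big(|b|^4+|a|^4+\int_E|j|^4d\vartheta\Big)ds,
\end{equation}
with $C$ depending only on $T$, $\vartheta(E)$ and the dimensions. This conditional form follows from the usual one on multiplying $b,a,j$ by $\chi_A$, $A\in\cF_t$.

\begin{theorem}\label{weak}
Let \textbf{(H1)--(H2)} hold, and let $\hp$ be an admissible strategy satisfying \textbf{(i)}, \textbf{(ii*)} and \textbf{(iii)}. Then the conclusions of Theorem \ref{main} hold.
\end{theorem}

\begin{proof}
As in Proposition \ref{prop}, formula \eqref{diff} shows that $R$ is continuous and bounded on bounded sets. For $u\in\cU[t,T]$ put
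\[
L^u(s)=V(s,X^u(s),Z(s))+\int_t^s\ell(r,X^u(r),u(r))\,dr.
\]
Then $\sup_s|L^u(s)|$ is integrable, $I(u)=\E_t[L^u(T)]$, and $L^u-\int_t^\cdot R\,dr$ is a local martingale. By \eqref{zero}, $L^{\hat u}$ is a martingale on $[t,T]$ and $L^{u^\eps}$ is a martingale on $[t+\eps,T]$. Hence
\[
I(\hat u)=V(t,\xi,\xi)=L^v(t),\qquad I(u^\eps)=\E_t[L^v(t+\eps)].
\]
The first identity gives \eqref{value}. It remains to prove \eqref{deriv}, since \eqref{limit} then follows as before.

Let $Y=(X^v,Z)$ and $S_\eps=\sup_{t\le s\le t+\eps}|Y(s)-Y(t)|$. By \eqref{kunita}, (H1) and (i),
\[
\E_t[S_\eps^4]\le CB\eps,\qquad B:=\E_t\big[1+|v|^4+\sup_s|Y(s)|^4\big]<\infty\quad\text{a.s.}
\]
Fix an integer $k\ge1$ and work on $A_k=\{|\xi|+|v|\le k\}\in\cF_t$. Let
\[
\tau=\inf\{s\ge t:|Y(s)-Y(t)|>k\}\wedge T.
\]
Then $\tau>t$ by right-continuity, and $\Lambda$ is bounded by a constant on $[t,\tau)$. The local martingale $L^v-\int_t^\cdot\Lambda\,dr$, stopped at $\tau$, is thus a martingale, so
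\[
\E_t[L^v((t+\eps)\wedge\tau)]-L^v(t)=\E_t\int_t^{t+\eps}\Lambda(s)\chi_{\{s<\tau\}}ds=\eps\Lambda(t)+o(\eps)
\]
a.s.\ on $A_k$, by bounded convergence. Stopping has no effect on $[t,t+\eps]$ unless $S_\eps>k$. In that case $1$, $|v|$ and $\sup_{[t,t+\eps]}|Y|$ are all at most $3S_\eps$. Therefore (ii*) and (H2) give
\[
|L^v(t+\eps)-L^v((t+\eps)\wedge\tau)|\le CS_\eps^2\chi_{\{S_\eps>k\}}\le CS_\eps^4/k^2,
\]
with $C$ independent of $k$ and $\eps$. It follows that
\[
\limsup_{\eps\downarrow0}\Big|\frac{I(u^\eps)-I(\hat u)}{\eps}-\Lambda(t)\Big|\le\frac{CB}{k^2}\quad\text{a.s. on }A_k.
\]
Since $A_k\uparrow\Omega$, letting $k\to\infty$ proves \eqref{deriv}.
\end{proof}

\begin{remark}
Condition (ii*) is strictly weaker than (ii). In dimension one, take $U=\R$, $dX=u\,dW$ and $f=G=\Psi=0$. Let $F=F(x)$ be a convex $\mathcal{C}^2$ function of at most quadratic growth with unbounded second derivative. Then $\hp=0$, $\theta^t=F(x)$ and $g=0$ satisfy (i), (ii*) and (iii). Condition (ii) would require $F''(x)u^2\le C(1+x^2+u^2)$ for all $u$, and hence $F''\le C$.
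\end{remark}

\section{A mean-variance portfolio problem}\label{s6}

The residual also shortens the verification in \cite[Section 6]{Alia}. In that model all dimensions equal one, $U=\R$, and
\begin{gather*}
dX=(r_0(s)X+\rho(s)u)ds+u\,\sigma_0(s)dW+u\int_E\phi(s,e)\tilde N(ds,de),\\
\J(t,y;u)=\tfrac12\mathrm{Var}_t[X(T)]-\gamma y\,\E_t[X(T)],\qquad\gamma\ge0.
\end{gather*}
The coefficients $r_0,\rho,\sigma_0,\phi$ are bounded and continuous, and $\nu=\sigma_0^2+\int_E\phi^2d\vartheta$ is bounded away from zero. Thus $f=0$, $F=x^2/2$, $\Psi=x$ and $G=-\bar x^2/2-\gamma y\bar x$. Put
\[
a(s)=e^{\int_s^Tr_0\,dr},\qquad b(s)=a(s)\Big(1+\gamma\int_s^T\frac{\rho^2}{\nu a}\,dr\Big),\qquad\alpha=\frac{\gamma\rho}{\nu b},
\]
so that $a'+r_0a=0$ and $b'+(r_0+\rho\alpha)b=0$. Let $\beta$ solve the linear equation
\[
\beta'+(2r_0+2\rho\alpha+\nu\alpha^2)\beta+\nu b^2\alpha^2=0,\qquad\beta(T)=0.
\]
The strategy found in \cite{Alia} is $\hp(s,z)=\alpha(s)z$, which is admissible and satisfies (i). Take $g=a(x-z)+bz$ and $\theta=\frac12(g^2+\beta z^2)$, both in $\mathcal{C}_2^{1,2,2}$. Writing $\delta=u-\alpha z$, we find
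\begin{align*}
\cA^ug&=a\rho\delta,\\
\cA^u\theta&=ga\rho\delta+\tfrac12\nu\{(a\delta+b\alpha z)^2-(b\alpha z)^2\}=(g+\gamma z)a\rho\delta+\tfrac12\nu a^2\delta^2 .
\end{align*}
Both expressions vanish at $\delta=0$ and the terminal conditions hold, so (ii) is satisfied. Since $G_{\bar x}(t,z,g)=-(g+\gamma z)$,
\[
\cH(t,z,u)-\cH(t,z,\hp(t,z))=\tfrac12\nu a^2\delta^2\ge0 .
\]
By Theorem \ref{main}, $\hp$ is an open-loop equilibrium strategy, with value $(\frac12\beta(t)-\gamma b(t))Z(t)^2$.

\section{Conclusion and future work}

The verification theorem of \cite{Alia} follows from identity \eqref{key} and one differentiation. With the other hypotheses unchanged, it remains true when the classical solutions of \eqref{ipde} are only assumed to grow at most quadratically. As in \cite{Alia}, the existence of such solutions together with a minimizing strategy is a hypothesis, which we do not address in general. It would also be useful to allow discontinuous strategies, for which the process $\Lambda$ in \eqref{spike} need not be right-continuous.

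\end{document}
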